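# Max-stable surrogate data and the computational complexity of tests of multivariate extreme-value dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study rank tests, based on independent observations, of the hypothesis that a $d$-dimensional copula is an extreme-value copula, against all copulas at uniform distance at least $\varepsilon$ from this class. We prove that this problem is computationally equivalent to distribution-free agnostic learning of conjunctions. The two reductions have polynomial overhead, change $\varepsilon$ by a constant factor, and change the dimension by a factor $O(\varepsilon^{-1}\log(d/\varepsilon))$. In particular, if local pseudorandom generators with polynomial stretch exist, then no such test runs in time polynomial in $d$ and $1/\varepsilon$. The main tool is a procedure that turns ranks into surrogate data from a max-stable distribution. It also yields an explicit test with running time $\exp\{O(d^{1/3}\log(1/\varepsilon)\log(d/\varepsilon))\}$ and, for fixed $\varepsilon$, a polynomial-time test against alternatives with a fixed range of dependence. Finally, for every choice of weights, the population $L^2$-distance behind minimum distance tests can be as small as $\exp(-c\sqrt d)$ for copulas at a fixed uniform distance from the hypothesis.

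**Keywords:** Extreme-value copula, max-stability, rank test, high dimension, minimum distance, agnostic learning

**AMS subject classifications:** 62G10, 62G32, 68Q17, 68Q32

## 1. Introduction

Let $\boldsymbol X=(X_1,\dots,X_d)$ be a random vector with continuous margins $F_1,\dots,F_d$ and copula $C$. Models for componentwise maxima usually assume that $C$ belongs to the class $\mathscr E_d$ of extreme-value copulas, which is characterized by
$$C(u_1^r,\dots,u_d^r)=C(u_1,\dots,u_d)^r\qquad\text{for all }\boldsymbol u\in[0,1]^d,\ r>0. \tag{1.1}$$
Extrapolation beyond the data rests on this identity, so one would like to test it.

Bivariate tests go back to [Ghoudi et al., 1998], and a survey is given in [Bücher and Kojadinovic, 2014]. For general $d$, Kojadinovic, Segers and Yan [Kojadinovic et al., 2011] compare empirical versions of the two sides of (1.1). Berghaus, Bücher and Dette [Berghaus et al., 2013], extending [Bücher et al., 2011], use a weighted $L^2$-distance between $\log C$ and its best approximation of extreme-value form. The theory for these procedures keeps $d$ fixed. At the end of their simulation study, Berghaus et al. observe that their test is hard to implement in higher dimensions, and they ask for a more feasible one.

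The present paper addresses this request. Speed is meaningful only together with a guarantee of power. We put
$$\rho(C)=\inf_{C'\in\mathscr E_d}\|C-C'\|_\infty$$
and ask for the cost of distinguishing $\rho(C)=0$ from $\rho(C)\ge\varepsilon$. Polynomially many observations suffice, but the obvious procedures search a grid whose size is exponential in $d$.

Our main result is that this problem is equivalent to a classical problem of learning theory, the agnostic learning of conjunctions [Kearns et al., 1994]. Any algorithm for one problem can be converted into an algorithm for the other. Under a standard cryptographic assumption, it follows that no test runs in time polynomial in $d$ and $1/\varepsilon$, whatever statistic it uses. The exponential cost can nevertheless be avoided. We construct a test whose cost is $\exp\{O(d^{1/3}\log d)\}$ for fixed $\varepsilon$ and which needs no smoothness of $C$. To our knowledge, no published test of extreme-value dependence has such a guarantee at cost $\exp\{o(d)\}$.

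Computational lower bounds for tests were obtained for sparse principal components in [Berthet and Rigollet, 2013]. The cost of evaluating a multivariate Kolmogorov–Smirnov statistic in small dimensions is studied in [Jacobs et al., 2025]. From learning theory we borrow the passage from refutation to learning in [Kothari and Livni, 2018], the hardness assumption of [Daniely and Vardi, 2021], and the idea behind the subexponential learner of [Diakonikolas et al., 2025]. What is new are the two constructions that connect these tools with the composite hypothesis (1.1) and with unknown margins.

Section 2 states the equivalence. Section 3 reduces the testing problem to a two-sample problem, and Section 4 derives two explicit tests. Section 5 constructs difficult alternatives and applies them to weighted $L^2$-distances. The longer proofs are collected in Section 6. The results are theoretical, and the polynomials in our bounds have not been optimized.

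## 2. Measuring the cost of a test

Throughout, the observations are independent copies of $\boldsymbol X$, $d\ge2$ and $0<\varepsilon\le1/8$. We write $\Pi$ for the independence copula and $\operatorname{poly}(\cdot)$ for a quantity bounded by a fixed polynomial. Maxima and inequalities between vectors are componentwise.

**Definition 2.1.**

a) A *$(d,\varepsilon)$-test* is a randomized algorithm that receives the componentwise ranks of a sample of prescribed size. It rejects with probability at most $1/3$ if $C\in\mathscr E_d$, and with probability at least $2/3$ if $\rho(C)\ge\varepsilon$.

b) A *conjunction* is a function $c:\{0,1\}^d\to\{-1,1\}$ that equals $1$ exactly when a given list of conditions of the form $x_j=0$ or $x_j=1$ holds. A *$(d,\varepsilon)$-learner* receives independent examples $(\boldsymbol x,y)$ from an arbitrary distribution on $\{0,1\}^d\times\{-1,1\}$. With probability at least $2/3$ it returns a classifier $f$, of any form, such that
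$$\mathbb P(f(\boldsymbol x)\ne y)\le\min_c\mathbb P(c(\boldsymbol x)\ne y)+\varepsilon .$$

The *cost* is the worst-case running time, including the time to read the input and, for a learner, to evaluate $f$.

By repetition on independent samples, the numbers $1/3$ and $2/3$ in a) can be replaced by any fixed level and any larger fixed power in $(0,1)$. Our reductions use real numbers only in comparisons that are stable under small perturbations with high probability. Polynomially many digits therefore suffice, and the final error bounds leave room for this rounding.

Call a copula *regular* if it has a Lebesgue density, satisfies $C\ge\Pi$, and is max-infinitely divisible, meaning that $C^a$ is a distribution function for all $a>0$. The following theorem is our main result. It is proved in Section 6.2.

**Theorem 2.2.** *Let $G=O(\varepsilon^{-1}\log(d/\varepsilon))$ be the integer defined in (3.1).*

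*a) Every $(dG,\varepsilon/16)$-learner of cost $T$ can be converted into a $(d,\varepsilon)$-test of cost $\operatorname{poly}(T,d,1/\varepsilon)$.*

*b) Every $(2d,\varepsilon/4000)$-test of cost $T$ can be converted into a $(d,\varepsilon)$-learner of cost $\operatorname{poly}(T,d,1/\varepsilon)$. It suffices that the test meets its error bounds for regular copulas.*

For fixed $\varepsilon$ the dimension changes only by a logarithmic factor. This gives the next statement at once.

**Corollary 2.3.** *Let $\beta\ge0$. Each of the following holds for tests if and only if it holds for learners.*

*(i) The cost $\operatorname{poly}(d,1/\varepsilon)$ is attainable.*

*(ii) For every fixed $\varepsilon$, a cost polynomial in $d$ is attainable.*

*(iii) For every fixed $\varepsilon$, the cost $\exp(d^{\beta+o(1)})$ is attainable.*

For a lower bound we use Assumption 2.1 of [Daniely and Vardi, 2021], the existence of local pseudorandom generators with polynomial stretch.

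**Assumption (PRG).** For every $s>1$ there are $k\in\mathbb N$ and $\phi:\{0,1\}^k\to\{-1,1\}$ with the following property. Draw a hidden $\boldsymbol z$ uniformly from $\{0,1\}^n$, and draw $n^s$ independent uniform tuples $(i_1,\dots,i_k)$ of distinct indices. Given the tuples, no randomized polynomial-time algorithm distinguishes the labels $\phi(z_{i_1},\dots,z_{i_k})$ from independent fair signs with advantage greater than $1/3$.

**Theorem 2.4.** *Under (PRG), for every $c>0$ there is an $\varepsilon>0$ such that no algorithm provides $(d,\varepsilon)$-tests of cost $O(d^c)$. This remains true if the error bounds are required only for regular copulas.*

**Remark 2.5.**

a) By [Kearns et al., 1994], a learner of cost $\operatorname{poly}(d,1/\varepsilon)$ yields a polynomial-time algorithm for learning DNF formulas. A test of this cost would therefore solve the problem posed in [Valiant, 1984]. By Corollary 3.3 of [Vardi, 2026], it would also refute the subexponential learning-with-errors assumption used there.

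b) Theorem 2.4 excludes (i), but it does not exclude (ii) with a degree that depends on $\varepsilon$. We do not decide whether (ii) holds.

## 3. Max-stable surrogate data

We attach to every copula a max-stable distribution that can be sampled from the data. Under the hypothesis, after discretization, it is close to the data distribution in total variation. This strong form of closeness is needed because a learner may react to any feature of its input.

Let $U_j=F_j(X_j)$ and $Z_j=-1/\log U_j$, so that $\boldsymbol Z$ has unit Fréchet margins. For a threshold $K\ge d$ put
$$\boldsymbol V=K\frac{\boldsymbol Z}{\|\boldsymbol Z\|_\infty}\,\mathbb I\{\|\boldsymbol Z\|_\infty>K\},\qquad \tilde{\boldsymbol Z}=\max_{i\ge1}\frac{\boldsymbol V_i}{t_i}.$$
Here the $\boldsymbol V_i$ are independent copies of $\boldsymbol V$, and the $t_i$ are the points of an independent unit-rate Poisson process on $(0,\infty)$. This is the spectral construction of [de Haan, 1984], applied to the directions of large observations. For every $C$, the distribution function of $\tilde{\boldsymbol Z}$ is
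$$\tilde F(\boldsymbol z)=\exp\{-\mathbb E\max_jV_j/z_j\}.$$
It is max-stable with margins $e^{-c_j/z}$, where $c_j=\mathbb EV_j\in(0,K]$.

To discretize, set $\eta=\varepsilon/8$ and
$$g_0=1+\lceil\eta^{-1}\log(d/\eta)\rceil,\qquad G=2g_0,\qquad \lambda_g=e^{(g-g_0)\eta}\ \ (1\le g<G),\qquad\lambda_G=\infty. \tag{3.1}$$
Then $\lambda_1\le\eta/d$, $\lambda_{g_0}=1$ and $\lambda_{G-1}\ge d/\eta$. Write $[z]=\min\{g:z\le\lambda_g\}$, applied componentwise. Let $P$ and $Q$ be the laws of $[\boldsymbol Z]$ and $[\tilde{\boldsymbol Z}]$ on $\{1,\dots,G\}^d$, and define
$$\operatorname{KS}(P,Q)=\max_{\boldsymbol v}|P(\boldsymbol x\le\boldsymbol v)-Q(\boldsymbol x\le\boldsymbol v)|.$$

**Lemma 3.1.**

*a) If $C\in\mathscr E_d$, the total variation distance between $P$ and $Q$ is at most $2Gd^{5/2}K^{-1/2}$.*

*b) If $\rho(C)\ge\varepsilon$, then $\operatorname{KS}(P,Q)\ge\varepsilon/4$ for every $K\ge d$.*

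*Proof.* a) We use the Poisson representation of a max-stable vector with respect to the sup-norm; see [Beirlant et al., 2004, Chapter 8]. It allows us to write $\boldsymbol Z=\max_k\theta\boldsymbol\Theta_k/\Gamma_k$. Here $\theta\in[1,d]$, the points $\Gamma_1<\Gamma_2<\cdots$ form a unit-rate Poisson process, and the $\boldsymbol\Theta_k$ are i.i.d. nonnegative vectors of sup-norm one, independent of this process. Consequently $\|\boldsymbol Z\|_\infty=\theta/\Gamma_1$ and
$$\Theta_{1j}\le Z_j/\|\boldsymbol Z\|_\infty\le\Theta_{1j}+\Gamma_1/\Gamma_2. \tag{3.2}$$

Put $a=\theta/K\le1$ and $\kappa=(1-e^{-a})/a\in[1-a/2,1]$. Define $\boldsymbol Z^\circ$ in the same way as $\tilde{\boldsymbol Z}$, with $\boldsymbol V$ replaced by $K\boldsymbol\Theta_1\mathbb I\{\Gamma_1<a\}$. By (3.2), $\boldsymbol Z^\circ\le\tilde{\boldsymbol Z}$. The distribution function of $\boldsymbol Z^\circ$ is $\exp\{-\kappa\theta\,\mathbb E\max_j\Theta_{1j}/z_j\}$, so $\boldsymbol Z^\circ/\kappa$ has the law of $\boldsymbol Z$.

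The increment $E=\Gamma_2-\Gamma_1$ is standard exponential and independent of $\Gamma_1$, and $\Gamma_2\ge2\sqrt{\Gamma_1E}$. Since $\mathbb EE^{-1/2}=\sqrt\pi$, (3.2) gives
$$0\le c_j-\kappa\le K\frac{\sqrt\pi}{2}\int_0^a\sqrt t\,dt\le Ka^{3/2}\le d^{3/2}K^{-1/2}.$$
Also $1-\kappa\le d/(2K)\le d^{3/2}K^{-1/2}$.

The map $v\mapsto\exp(-e^v)$ is $e^{-1}$-Lipschitz, and $\kappa\ge1/2$. For every $z>0$ we therefore have
$$\mathbb P(Z_j^\circ\le z<\tilde Z_j)=e^{-\kappa/z}-e^{-c_j/z}\le c_j-\kappa,\qquad\mathbb P(Z_j^\circ\le z<Z_j^\circ/\kappa)\le1-\kappa .$$
Summing over $j$ and over the finite levels bounds the probability that $[\boldsymbol Z^\circ/\kappa]\ne[\tilde{\boldsymbol Z}]$, which proves a).

b) Suppose that $\delta=\operatorname{KS}(P,Q)<\varepsilon/4\le1/32$. Let $F$ be the distribution function of $\boldsymbol Z$, and put $F^*(\boldsymbol z)=\tilde F(c_1z_1,\dots,c_dz_d)$. Then $F^*$ has unit Fréchet margins and an extreme-value copula, so $\rho(C)\le\|F-F^*\|_\infty$. Since $-\log F^*$ is monotone and homogeneous,
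$$|F^*(\boldsymbol z)-F^*(\boldsymbol z')|\le s/e\qquad\text{whenever }e^{-s}\boldsymbol z\le\boldsymbol z'\le e^s\boldsymbol z. \tag{3.3}$$
Comparing the margins at level $1$ gives $|e^{-c_j}-e^{-1}|\le\delta$, and hence $|\log c_j|\le4\delta$. By (3.3), $\|\tilde F-F^*\|_\infty\le2\delta$. Thus $|F-F^*|\le3\delta$ on the grid.

Now let $\boldsymbol z$ be arbitrary. If some $z_j<\lambda_1$, then $F(\boldsymbol z)$ and $F^*(\boldsymbol z)$ both lie in $[0,\eta]$. Otherwise round $\boldsymbol z$ down to the finite levels and up to the levels, obtaining $\boldsymbol z^-$ and $\boldsymbol z^+$. By (3.3) and a union bound for the infinite coordinates,
$$F^*(\boldsymbol z^+)-F^*(\boldsymbol z^-)\le\eta/e+d/\lambda_{G-1}\le2\eta .$$
Monotonicity of $F$ and $F^*$ yields $\|F-F^*\|_\infty\le3\delta+2\eta<\varepsilon$. $\square$

The bound (3.3) does not depend on $d$. This is why logarithmically many levels suffice for fixed $\varepsilon$, although $C$ is arbitrary. The next theorem, proved in Section 6.1, removes the need to know the margins.

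**Theorem 3.2.** *For every $m\in\mathbb N$ there is an algorithm of cost $\operatorname{poly}(m,d,1/\varepsilon)$ that uses only ranks and returns two samples of size $m$ in $\{1,\dots,G\}^d$. For every copula, the law of the output is within $1/20$ in total variation of $P^{\otimes m}\otimes Q^{\otimes m}$, where $P$ is the law of $[\boldsymbol Z]$ and $Q$ is a distribution such that*
$$Q=P\ \text{ if }C\in\mathscr E_d,\qquad\operatorname{KS}(P,Q)\ge\varepsilon/4\ \text{ if }\rho(C)\ge\varepsilon .$$

Comparing the two samples on all $G^d$ orthants requires only $m=O(\varepsilon^{-2}d\log G)$. Hence polynomially many observations suffice for a $(d,\varepsilon)$-test, and the obstacle in Theorem 2.4 is computational.

## 4. Two tests for extreme-value dependence

Let $P_m$ and $Q_m$ be the empirical measures of the samples from Theorem 3.2. For a family $\mathscr F$ of events and a number $\gamma>0$, we reject the hypothesis if
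$$\max_{E\in\mathscr F}|P_m(E)-Q_m(E)|>\gamma/2. \tag{4.1}$$

The first test draws an additional reference sample from $(P+Q)/2$. It forms the componentwise maxima $\boldsymbol b$ of all small subsets of this sample. With $w_{\boldsymbol b}(\boldsymbol x)=\#\{j:x_j>b_j\}$ denoting the number of records that $\boldsymbol x$ sets over $\boldsymbol b$, it uses the events
$$\{\boldsymbol x: w_{\boldsymbol b}(\boldsymbol x)\le r\ \text{ and }\ x_j>v_j\text{ for all }j\in J\},\qquad|J|\le L,\quad v_j\in\{1,\dots,G\}. \tag{4.2}$$
The second test uses these events without the restriction on records. The tuning constants are specified in the proof, in Section 6.4.

**Theorem 4.1.**

*a) For every integer $r\in[2,d]$, the first test is a $(d,\varepsilon)$-test that uses $(d/\varepsilon)^{O(\sqrt r\log(1/\varepsilon))}$ observations and has cost $(d/\varepsilon)^{O((\sqrt r+d/r)\log(1/\varepsilon))}$. For $r=\lceil d^{2/3}\rceil$ the cost is*
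$$\exp\{O(d^{1/3}\log(1/\varepsilon)\log(d/\varepsilon))\}.$$

*b) For every $q\in\mathbb N$, the second test has cost $(d/\varepsilon)^{O(3^q\log(1/\varepsilon))}$ and rejects each $C\in\mathscr E_d$ with probability at most $1/3$. It rejects with probability at least $2/3$ if $\rho(C)\ge\varepsilon$ and the coordinates of $\boldsymbol X$ can be split into $q$ groups, each consisting of mutually independent variables.*

The groups in b) need not be known. A random field on a lattice with a finite range of dependence satisfies the condition, with $q$ depending only on the range and the lattice. Against these alternatives the test runs in polynomial time for every fixed $\varepsilon$.

## 5. Difficult alternatives

We now encode a classification problem in a shock model of the type introduced in [Marshall and Olkin, 1967]. Let $(\boldsymbol x,y)$ be a random element of $\{0,1\}^D\times\{-1,1\}$. For $S\subset\{1,\dots,D\}$ let $o_S(\boldsymbol x)=\max_{j\in S}x_j$, with $o_\emptyset=0$, and put
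$$a_S^\pm=2\,\mathbb P(y=\pm1,\ o_S(\boldsymbol x)=1),\qquad\Delta_S=\mathbb E[y\,o_S(\boldsymbol x)]=(a_S^+-a_S^-)/2 .$$
For $S=\{j\}$ we write $a_j^\pm$ and $\Delta_j$.

Mark the points $t$ of a Poisson process of rate $2$ on $(0,\infty)$ with independent examples $(\boldsymbol x,y)$. Keep a point if $t\le1$ and $y=1$, or if $t>1$ and $y=-1$. Add an independent Poisson process of rate $1$ whose points all have $\boldsymbol x=(1,\dots,1)$. We call the resulting pairs $(t_i,\boldsymbol x_i)$ shocks. For $\sigma\in[0,1]$ define
$$Y_j=\min\{t_i\xi_{ij}:x_{ij}=1\},$$
where the $\xi_{ij}$ are independent and uniform on $[1,1+\sigma]$. Let $C_\sigma$ be the copula of $-\boldsymbol Y$.

Only shocks up to $1+\sigma$ times the first added point matter. A copy of $\boldsymbol Y$ can therefore be simulated from at most four examples on average.

**Lemma 5.1.** *The copula $C_\sigma$ is max-infinitely divisible and satisfies $C_\sigma\ge\Pi$. For $\sigma>0$ it is regular. If $y$ is a fair sign independent of $\boldsymbol x$, then $C_\sigma\in\mathscr E_D$. In general, for every nonempty $S$,*
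$$\rho(C_\sigma)\ge\frac{|\Delta_S|}{610}-\frac1{10}\sum_{j=1}^D|\Delta_j|-2D\sigma .$$

*Proof.* The quantity $-\log\mathbb P(\boldsymbol Y>\boldsymbol s)$ is the expected number of shocks with $x_{ij}=1$ and $t_i\xi_{ij}\le s_j$ for some $j$. A union bound gives $C_\sigma\ge\Pi$, and rescaling the intensity gives max-infinite divisibility. If $\sigma>0$, the $Y_j$ are independent and absolutely continuous given the shocks, so $C_\sigma$ has a density. If $y$ is an independent fair sign, the shock process is homogeneous in time. The expected number above is then homogeneous of degree one in $\boldsymbol s$, which implies (1.1).

For the inequality, first let $\sigma=0$. With $J(t)=\{j:s_j\ge t\}$,
$$-\log\mathbb P(\boldsymbol Y>\boldsymbol s)=\max_js_j+\int_0^1a^+_{J(t)}\,dt+\int_1^\infty a^-_{J(t)}\,dt. \tag{5.1}$$
Put $u_j=\mathbb P(Y_j>1)$ and $v_j=\mathbb P(Y_j>2)$ for $j\in S$, and $u_j=v_j=1$ otherwise. Then
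$$C_0(\boldsymbol u)=e^{-1-a_S^+},\qquad C_0(\boldsymbol v)=e^{-2-a_S^+-a_S^-},$$
and the same formulas with $a_j^\pm$ give $u_j$ and $v_j$ for $j\in S$. All the $a^\pm$ lie in $[0,2]$, so
$$|C_0(\boldsymbol v)-C_0(\boldsymbol u)^2|\ge2e^{-6}|\Delta_S|,\qquad|v_j-u_j^2|\le2e^{-2}|\Delta_j| .$$
By (1.1), $|C_0(\boldsymbol u^2)-C_0(\boldsymbol u)^2|\le3\rho(C_0)$. Copulas are $1$-Lipschitz in each coordinate, and the inequality follows for $\sigma=0$.

It remains to show that $\|C_\sigma-C_0\|_\infty\le2D\sigma$. Let $Y_j^0$ be the variable obtained from the same shocks with $\sigma=0$, so that $Y_j^0\le Y_j\le(1+\sigma)Y_j^0$. The survival functions $H_j^0$ and $H_j$ of these two variables therefore satisfy
$$H_j^0((1+\sigma)Y_j^0)\le H_j(Y_j)\le H_j^0(Y_j^0/(1+\sigma)).$$
The density of $Y_j^0$ is at most $3e^{-t}$, whence $H_j^0(t)-H_j^0((1+\sigma)t)\le2\sigma$. Thus $|H_j(Y_j)-H_j^0(Y_j^0)|\le2\sigma$ for all $j$, which gives the claim. $\square$

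The same model exposes an unconditional limitation of minimum distance criteria. For a probability measure $\mu$ on $(0,1]^d\setminus\{\boldsymbol 1\}$ and a copula $C\ge\Pi$, define
$$M_\mu(C)=\inf_{C'\in\mathscr E_d}\int\Big(\frac{\log C-\log C'}{\log\Pi}\Big)^2d\mu .$$
The distance $M_h(C,A^*)$ of [Berghaus et al., 2013] uses the same integrand with the weight $(\log y)^2h(y)\,dy\,d\boldsymbol t$, and minimizes over a larger class. After division by the total weight, it is therefore at most $M_\mu(C)$ for the corresponding $\mu$.

**Theorem 5.2.** *There is an absolute constant $c>0$ such that, for all sufficiently large $d$ and every $\mu$, some max-infinitely divisible copula $C\ge\Pi$ satisfies*
$$\rho(C)\ge1/4000\qquad\text{and}\qquad M_\mu(C)\le\exp(-c\sqrt d).$$

The theorem concerns the population distance, and not the finite-sample law of its estimator. It shows that no prespecified weight function or integration grid keeps this distance of polynomial size over all separated alternatives. The same copulas are detected by the test of Theorem 4.1 a) at cost $\exp\{O(d^{1/3}\log d)\}$.

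## 6. Proofs

### 6.1. Proof of Theorem 3.2

Take $K=(80mG)^2d^5$, and let $Q$ be the law of $[\tilde{\boldsymbol Z}]$. Under the hypothesis, Lemma 3.1 a) shows that replacing $Q^{\otimes m}$ by $P^{\otimes m}$ costs at most $1/40$ in total variation. By Lemma 3.1 b), it is thus enough to sample from $P^{\otimes m}\otimes Q^{\otimes m}$ with error $1/40$, for an arbitrary copula.

Suppose first that the margins are known. The first sample consists of $m$ discretized observations. For each member of the second sample, simulate the Poisson points up to $t_0=2K/\lambda_1$, use a fresh observation for each mark $\boldsymbol V_i$, and discretize the maximum. An empty maximum is zero. The omitted terms are at most $\lambda_1/2$, so the output has exactly the required law.

With unknown margins, run the same procedure with $U_{ij}$ replaced by $\hat U_{ij}$, the rank of $X_{ij}$ in a sample of size $N$ divided by $N+1$. Put
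$$\omega=\frac1{160},\qquad n_0=\Big\lceil\frac{m(1+t_0)}\omega\Big\rceil,\qquad\beta=\frac{\omega}{2n_0d},\qquad\zeta=\frac\omega{3n_0dG},$$
and return an arbitrary output if more than $n_0$ observations are requested. Each of the following events has probability at least $1-\omega$.

(i) At most $n_0$ observations are requested. This follows from Markov's inequality.

(ii) All $U_{ij}$ with $i\le n_0$ lie in $[\beta,1-\beta]$.

(iii) None of the $\log Z_{ij}$ with $i\le n_0$, and no logarithm of a coordinate of the $m$ untruncated surrogates, is within $2\zeta$ of $\log K,\log\lambda_1,\dots,\log\lambda_{G-1}$. Indeed, there are at most $2n_0d$ such variables, and each has a Gumbel density bounded by $1/e$.

(iv) $|\hat U_{ij}-U_{ij}|\le\beta\zeta/4$ for all $i,j$. By the Dvoretzky–Kiefer–Wolfowitz inequality, this has the stated probability for some $N\ge n_0$ with $N=\operatorname{poly}(m,d,1/\varepsilon)$.

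Suppose that all four events occur. The derivative of $\log(-\log u)$ is bounded by $4/\beta$ in absolute value on $[\beta/2,1-\beta/2]$. Passing to ranks therefore changes each $\log Z_{ij}$ in use by at most $\zeta$. By (iii), the indicators in the marks $\boldsymbol V_i$ are unchanged. The marks, and hence the truncated maxima, change by factors in $[e^{-2\zeta},e^{2\zeta}]$.

A coordinate of a truncated maximum that is at most $\lambda_1/2$ is coded as $1$ in both procedures. A larger coordinate equals its untruncated version, so by (iii) its code is unchanged as well. By (iii), the codes in the first sample are also unchanged. The two outputs thus agree with probability at least $1-4\omega=39/40$. $\square$

### 6.2. Proof of Theorem 2.2

*Proof of a).* Apply Theorem 3.2 with $m=O(T+\varepsilon^{-2})$, and argue under the product law. Form labelled examples by drawing a fair sign $y$ and taking $\boldsymbol x$ from $P$ if $y=1$ and from $Q$ otherwise. Encode $\boldsymbol x$ by the $dG$ bits $\mathbb I\{x_j\le g\}$, so that each lower orthant corresponds to a conjunction.

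Run the learner on three independent samples with the labels $y$, and on three with the labels $-y$. Using $O(\varepsilon^{-2})$ fresh examples, estimate the six error rates with errors less than $\varepsilon/32$, with probability at least $9/10$. Reject if one of the estimates is below $1/2-\varepsilon/32$.

If $P=Q$, every classifier has error rate $1/2$. If $\operatorname{KS}(P,Q)\ge\varepsilon/4$, then for one choice of sign some conjunction has error rate at most $1/2-\varepsilon/8$. With probability at least $26/27$, one of the returned classifiers then has error rate at most $1/2-\varepsilon/16$. In both cases the test errs with probability at most $1/27+1/10+1/20<1/3$. $\square$

For b) we first turn a test into a detector of correlation. Write $c_S=1-2o_S$.

**Lemma 6.1.** *Let $0<\delta\le1$, and suppose we are given a $(D,\delta/2000)$-test of cost $T$ for regular copulas. Then there is an algorithm $\mathcal R$ with values in $\{0,1\}$ that uses $O(T+D^2\delta^{-2}\log D)$ examples and has cost $\operatorname{poly}(T,D,1/\delta)$. It outputs $1$ with probability at most $1/4$ if $y$ is a fair sign independent of $\boldsymbol x$, and with probability at least $3/4$ if $|\mathbb E[y\,c_S(\boldsymbol x)]|\ge\delta$ for some $S$.*

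*Proof.* Put $\sigma=\delta/(10^4D)$. Estimate $\mathbb Ey$ and all $\Delta_j$ to within $\sigma$, with failure probability at most $1/20$. Output $1$ if one of the estimates exceeds $\sigma$ in absolute value. Otherwise simulate observations with copula $C_\sigma$ from fresh examples, apply the test amplified to error probability $1/10$, and output $1$ if it rejects. By Markov's inequality, a budget of $O(T)$ examples for the simulation is exceeded with probability at most $1/20$.

If $y$ is an independent fair sign, the estimated quantities vanish and $C_\sigma\in\mathscr E_D$. Now suppose that $|\mathbb E[yc_S]|\ge\delta$. If $|\mathbb Ey|$ or some $|\Delta_j|$ exceeds $2\sigma$, the first step outputs $1$ whenever the estimates are accurate. Otherwise the identity $\mathbb E[yc_S]=\mathbb Ey-2\Delta_S$ gives $|\Delta_S|\ge0.49\,\delta$, and Lemma 5.1 yields
$$\rho(C_\sigma)\ge0.49\,\delta/610-2.2\,D\sigma\ge\delta/2000 .$$
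In all cases the error probability is at most $1/5$. $\square$

*Proof of b).* Replace $\boldsymbol x$ by $(\boldsymbol x,\boldsymbol 1-\boldsymbol x)$, so that every conjunction is some $c_S$ in dimension $D=2d$. Apply Lemma 6.1 with $\delta=\varepsilon/2$, and let $m$ be the number of examples used by $\mathcal R$. The rest is the hybrid argument of [Kothari and Livni, 2018], combined with boosting by relabelling as in [Kalai and Kanade, 2009]. We include it for completeness.

Suppose that $\mathbb E[yc]\ge\delta$ for some conjunction $c$. Let $p_i$ be the probability that $\mathcal R$ outputs $1$ when all labels after the $i$th are replaced by fair signs. Then $p_m-p_0\ge1/2$. Choose $i$ uniformly from $\{1,\dots,m\}$. Draw and fix the internal randomness of $\mathcal R$ and all examples except the $i$th, with true labels before position $i$ and fair signs after it. Put
$$h(\boldsymbol x)=\mathcal R(\dots,(\boldsymbol x,1),\dots)-\mathcal R(\dots,(\boldsymbol x,-1),\dots)\in\{-1,0,1\}.$$
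Given $i$, the mean of $\mathbb E[yh(\boldsymbol x)]$ over these choices is $2(p_i-p_{i-1})$. Its overall mean is thus at least $1/m$. Hence
$$\mathbb E[yh(\boldsymbol x)]\ge\frac1{2m}\quad\text{with probability at least }\frac1{2m}. \tag{6.1}$$

Now consider an arbitrary distribution of $(\boldsymbol x,y)$. Put $\tau=\min(\delta,1/m)/3$, start with $f=0$, and repeat the following round.

1. Relabel fresh examples by random signs $y'$ with conditional mean $(y-f(\boldsymbol x))/2$.
2. From these examples generate polynomially many candidates $h$ as above. Add the candidate $-\operatorname{sign}f$, where $\operatorname{sign}0=1$.
3. Estimate each $\mathbb E[(y-f)h]$ to within $\tau$. If some estimate is at least $2\tau$, replace $f$ by $f+\tau h$, clipped to $[-1,1]$. Otherwise return $\operatorname{sign}f$.

Each update lowers $\mathbb E(y-f)^2$ by at least $\tau^2$, so $1+\tau^{-2}$ rounds suffice. With polynomial sample sizes, the following holds with probability at least $3/4$: in all rounds the estimates are accurate, and a candidate as in (6.1) is found for $y'$ whenever $\mathbb E[y'c]\ge\delta$ for some $c$.

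At termination every candidate satisfies $\mathbb E[(y-f)h]<3\tau=\min(\delta,1/m)$. By (6.1) this forces $\mathbb E[(y-f)c]<2\delta$ for all conjunctions $c$. Using the candidate $-\operatorname{sign}f$, we get
$$\mathbb E[y\operatorname{sign}f]\ge\mathbb E|f|-\delta\ge\mathbb E[fc]-\delta\ge\mathbb E[yc]-3\delta .$$
The error rate of $\operatorname{sign}f$ therefore exceeds that of $c$ by at most $3\delta/2\le\varepsilon$. Evaluating $f$ takes two runs of $\mathcal R$ per update, so the total cost is polynomial. $\square$

### 6.3. Proof of Theorem 2.4

Take $k$ and $\phi$ from (PRG) for $s=\lceil c\rceil+3$. Set $\delta=2^{-k-1}$ and $\varepsilon=\delta/2000$, and suppose that tests of cost $O(d^c)$ exist for this $\varepsilon$. Encode a tuple $(i_1,\dots,i_k)$ as the indicator $\boldsymbol x$ of $\{(l,i_l):1\le l\le k\}$, in dimension $D=kn$. For large $n$, the algorithm of Lemma 6.1 needs fewer than $n^s$ examples and runs in polynomial time. With independent fair labels it outputs $1$ with probability at most $1/4$.

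Now fix $\boldsymbol z$ and let the labels be given by $\phi$. Let $b$ be a most frequent bit of $\boldsymbol z$, and put $S=\{(l,i):z_i\ne b\}$. Then $c_S(\boldsymbol x)=1$ exactly when all $k$ selected bits equal $b$. For large $n$ this event has probability at least $\delta$, and the label is constant on it. Hence
$$|\mathbb E[yc_\emptyset]+\mathbb E[yc_S]|=2\,\mathbb P(c_S=1)\ge2\delta .$$
The algorithm thus outputs $1$ with probability at least $3/4$. Its advantage is at least $1/2$, contradicting (PRG). $\square$

### 6.4. Proof of Theorem 4.1

Put $\delta=\varepsilon/4$ and argue under the product law of Theorem 3.2. If $|\mathscr F|\le M$, take $m=\lceil8\gamma^{-2}\log(20M)\rceil$. By Hoeffding's inequality, with probability at least $9/10$ all differences in (4.1) deviate from their expectations by less than $\gamma/2$. This controls the level.

For the power, let $O=\{\boldsymbol x\le\boldsymbol v\}$ satisfy $|P(O)-Q(O)|\ge\delta$. It suffices to show that, with probability at least $9/10$, some $E\in\mathscr F$ has $|P(E)-Q(E)|\ge\gamma$. The total error probability is then at most $1/4$.

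*Proof of a).* We adapt to ordered coordinates the idea of [Diakonikolas et al., 2025], which is to guess a few examples and use a Chebyshev polynomial on the remaining points of low weight. Set
$$k=\Big\lceil\frac{2d}r\Big\rceil,\qquad s=\Big\lceil\log_2\frac{160}\delta\Big\rceil,\qquad L=\Big\lceil\frac{\sqrt r}2\log\frac{16}\delta\Big\rceil,\qquad\gamma=\frac{\delta}{2(2d+1)^L}.$$
The reference sample consists of $s$ batches of size $\lceil640ks/\delta\rceil$ from $R=(P+Q)/2$. We obtain it by enlarging the samples in Theorem 3.2, and denote its total size by $n_1$. In (4.2), $\boldsymbol b$ ranges over the maxima of at most $ks$ reference points, including the empty maximum $\boldsymbol 0$. We may take $M=(n_1+1)^{ks}(dG+1)^L$, which gives the stated sample size and cost.

We first show that, with probability at least $9/10$, one of these vectors satisfies
$$\boldsymbol b\le\boldsymbol v\qquad\text{and}\qquad R(O\cap\{w_{\boldsymbol b}>r\})\le\delta/8. \tag{6.2}$$
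Start with $\boldsymbol b_0=\boldsymbol 0$, and put $O_t=O\cap\{w_{\boldsymbol b_t}>r\}$. If $R(O_t)\le\delta/8$, stop. Otherwise the next batch contains on average at least $80ks$ points of $O_t$. By Chebyshev's inequality, it contains fewer than $k$ with probability at most $1/(20s)$, and in that case we stop with failure. If it contains at least $k$, let $\boldsymbol b_{t+1}$ be the maximum of $\boldsymbol b_t$ and the first $k$ of them. Then $\boldsymbol b_{t+1}\le\boldsymbol v$ and $O_{t+1}\subset O_t$.

These $k$ points are conditionally i.i.d. with law $R(\cdot\mid O_t)$. By exchangeability, a further point from this law exceeds all of them in a given coordinate with probability at most $1/(k+1)$. Markov's inequality shows that the conditional expectation of $R(O_{t+1})$ is at most
$$R(O_t)\,\frac{d}{(k+1)r}\le\frac{R(O_t)}2 .$$
The probability of completing $s$ steps with $R(O_s)>\delta/8$ is therefore at most $2^{-s}\cdot8/\delta\le1/20$. This proves (6.2).

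Let $T_L$ be the Chebyshev polynomial of degree $L$, and define
$$p(t)=T_L\Big(\frac{r+1-2t}{r-1}\Big)\Big/T_L\Big(\frac{r+1}{r-1}\Big).$$
The denominator is at least $\frac12\big(\frac{\sqrt r+1}{\sqrt r-1}\big)^L\ge\frac12e^{2L/\sqrt r}\ge8/\delta$. Thus $p(0)=1$ and $|p|\le\delta/8$ on $[1,r]$.

For $\boldsymbol b$ as in (6.2), put $\psi=\mathbb I\{w_{\boldsymbol b}\le r\}\,p(w_{\boldsymbol v})$. Since $w_{\boldsymbol v}\le w_{\boldsymbol b}$ and $O=\{w_{\boldsymbol v}=0\}$, we have $\int|\psi-\mathbb I_O|\,dR\le\delta/4$. It follows that $|\int\psi\,d(P-Q)|\ge\delta/2$.

On $\{0,\dots,r\}$, Newton's formula gives $p(t)=\sum_{l\le\min(L,r)}\alpha_l\binom tl$. Here $\alpha_l$ is the $l$th forward difference of $p$ at zero, so $|\alpha_l|\le2^l$. Moreover,
$$\binom{w_{\boldsymbol v}(\boldsymbol x)}l=\sum_{|J|=l}\mathbb I\{x_j>v_j\text{ for all }j\in J\}. \tag{6.3}$$
Hence $\psi$ is a linear combination of indicators of events (4.2), and the absolute values of the coefficients sum to at most $(2d+1)^L$. One of these events satisfies $|P(E)-Q(E)|\ge\gamma$. $\square$

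*Proof of b).* We use truncated inclusion–exclusion, as in [Even et al., 1998]. Set
$$\ell=\log(2/\delta),\qquad L=\big\lceil\log_2(8/\delta)+3^q(\ell+1)/\log2\big\rceil,\qquad\gamma=\frac{\delta}{4(d+1)^L}.$$
We may take $M=(dG+1)^L$, which gives the stated cost.

Write $w=w_{\boldsymbol v}$ and $\bar w=\int w\,dP$. One of the $q$ groups contributes at least $\bar w/q$ to this mean, so $P(O)\le e^{-\bar w/q}$. If $\bar w>q\ell+1$, then $P(O)\le\delta/2$ and therefore $Q(O)\ge\delta$. In this case remove constraints from $O$ one at a time until $q\ell<\bar w\le q\ell+1$. Both inequalities persist. We may thus assume that $\bar w\le q\ell+1$ and $|P(O)-Q(O)|\ge\delta/2$.

Hölder's inequality across the groups and independence within them give $\int3^w\,dP\le\exp(3^q\bar w/q)$. Since $2^L\binom wL\le3^w$, we obtain $\int\binom wL\,dP\le\delta/8$. The Bonferroni inequalities state that
$$\Big|\mathbb I_O-\sum_{l<L}(-1)^l\binom wl\Big|\le\binom wL .$$
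Consequently,
$$\frac\delta2\le\sum_{l\le L}\Big|\int\binom wl\,d(P-Q)\Big|+2\int\binom wL\,dP .$$
The sum is thus at least $\delta/4$. By (6.3) it involves at most $(d+1)^L$ events of $\mathscr F$, and one of them satisfies $|P(E)-Q(E)|\ge\gamma$. $\square$

### 6.5. Proof of Theorem 5.2

We place two distributions with matching moments on a random set of coordinates. This is a familiar device in learning theory; see, e.g., [Gollakota et al., 2020].

Let $n=\lfloor d/2\rfloor$. By [Nisan and Szegedy, 1994], there is an absolute $c'>0$ such that no polynomial of degree at most $L=\lfloor c'\sqrt n\rfloor$ approximates $\max_jx_j$ within $1/3$ on $\{0,1\}^n$. By linear programming duality, there are two distributions on $\{0,1\}^n$ whose margins of order at most $L$ agree and whose masses at the origin differ by at least $2/3$. Symmetrize each of them, and mix it in equal parts with the point mass at $(1,\dots,1)$. Call the results $\nu^+$ and $\nu^-$. Their masses at the origin differ by at least $1/3$. For large $d$ we have $L\ge1$, so all their coordinates have the same mean $p\ge1/2$.

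Arrange the first $2n$ coordinates in pairs, and let $S$ contain one coordinate from each pair, chosen independently and uniformly. Let $y$ be a fair sign. Given $y=\pm1$, draw $(x_j)_{j\in S}$ from $\nu^\pm$, and let the other coordinates be independent Bernoulli variables with mean $p$. For fixed $S$, let $C$ be the copula $C_0$ of Section 5. All $\Delta_j$ vanish and $|\Delta_S|\ge1/6$, so Lemma 5.1 gives $\rho(C)\ge1/4000$.

Let $C'$ be the copula of the model that keeps the points with $y=1$ at all times. This model is homogeneous in time, so $C'\in\mathscr E_d$. In both models, and for every $S$, each $Y_j$ is exponential with rate $1+p$.

Fix a set $J$ of coordinates. If $J$ meets at most $L$ pairs, then $a_J^+=a_J^-$. In general $|a_J^+-a_J^-|\le2^{-|J\setminus S|}$, and each pair met by $J$ contributes a factor at most $3/4$ to the expectation of this bound. Hence
$$\mathbb E_S|a_J^+-a_J^-|\le(3/4)^L\qquad\text{for every }J. \tag{6.4}$$

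For a given $\boldsymbol u$, apply (5.1) with $s_j=-\log u_j/(1+p)$. The sets $J(t)$ do not depend on $S$, and they are empty for $t>|\log\Pi(\boldsymbol u)|$. Therefore
$$\Big|\frac{\log C(\boldsymbol u)-\log C'(\boldsymbol u)}{\log\Pi(\boldsymbol u)}\Big|\le\frac1{|\log\Pi(\boldsymbol u)|}\int_0^{|\log\Pi(\boldsymbol u)|}|a^+_{J(t)}-a^-_{J(t)}|\,dt\le1 .$$
By (6.4), the square of the left-hand side has expectation at most $(3/4)^L$. Integrating with respect to $\mu$ shows that $M_\mu(C)\le(3/4)^L$ for some $S$. $\square$
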